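# Feasible Sets in Data-driven and Model-based Verification: a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of a theorem of Haesaert, Van den Hof and Abate on the verification of partly unknown systems. The models are discrete-time and linear time-invariant, with known state dynamics, linearly parameterised output matrices, and polytopic sets of initial states and inputs. Properties are built from half-space conditions on the output by conjunction, next and always. The theorem turns any polytope containing the reachable states into a polyhedron of parameters that satisfy the property, and this polyhedron is exact when the polytope equals the reachable set. We read its inequalities directly off the formula, by one argument that covers bounded time, unbounded time and direct feedthrough. A case study illustrates the construction.

*Key words:* Temporal logic properties, Linear time-invariant models, Parameter synthesis, Reachability analysis

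## 1 Introduction

Formal verification draws conclusions about a system from a model of it. For physical systems that model is usually estimated from noisy data, so that a range of parameter values remains plausible. The question is then which of these values lead to correct behaviour, and how much weight the data place on them.

Haesaert, Van den Hof and Abate have answered this question for linear time-invariant (LTI) models whose output matrices depend linearly on the parameters. They treat bounded-time properties in [1] and add unbounded-time invariance in [2], which has a journal version [3]. The main theorem of [2] provides polyhedral subsets of the set of feasible parameters, given a polytope that encloses the reachable states. Its proof builds matrices by a Kronecker-product recursion over bounded-time formulae, augments the state to allow for feedthrough, and then lifts the result to unbounded time via invariant sets.

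Several related techniques are well established. Unrolling the dynamics and requiring an inequality for all admissible inputs is standard in set-theoretic control [4,5]. Salamati, Soudjani and Zamani [6] use this idea, with Farkas' lemma, for feasible sets of stochastic models under finite-horizon specifications. On the logical side, the flattening of formulae built from conjunction, next and always is folklore. It is stated in [2], and this fragment is among the tractable ones in the classification of Bauland et al. [7].

In this contribution we combine these ideas into a direct proof of the main theorem of [2], under the same hypotheses and with the same polyhedron. Each occurrence of an atomic proposition gives an inequality that is bilinear in the parameters and in a window of the run, consisting of one state and finitely many inputs. The always operator only changes the set over which that state ranges. The theorem and the individual ingredients are known; what is new is the shorter route, which uses no earlier result on feasible sets.

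## 2 Framework and Problem Statement

Let a system $\mathbf S$ be represented by an unknown member of a model set $\{\mathbf M(\theta):\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^d$. A model satisfies a specification $\psi$, written $\mathbf M(\theta)\vDash\psi$, if all of its runs do. The *feasible set* is

$$\Theta_\psi=\{\theta\in\Theta:\mathbf M(\theta)\vDash\psi\}.$$

In the Bayesian approach of [1,2], a prior on $\Theta$ and a data set $Z$ determine a posterior distribution. The confidence that $\mathbf S\vDash\psi$ is the posterior probability $\mathbf P(\Theta_\psi\mid Z)$. Any measurable subset of $\Theta_\psi$ therefore gives a lower bound on the confidence. Since $\Theta_\psi$ does not depend on the data, the following task is purely deterministic.

**Problem 1.** *Describe $\Theta_\psi$, or a subset of it, by finitely many linear inequalities, and give a condition under which the description is exact.*

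As in [2], a *polyhedron* is a subset of $\Theta$ cut out by finitely many linear inequalities, and a *polytope* is the convex hull of a non-empty finite set. We write $\mathbb N=\{0,1,2,\dots\}$.

## 3 LTL Verification of Linearly Parameterised Models

### 3.1 Model Set and Specifications

Consider the models

$$\mathbf M(\theta):\quad\begin{cases}\mathbf x(t+1)=A\mathbf x(t)+Bu(t),\\ \hat y(t,\theta)=C(\theta)\mathbf x(t)+D(\theta)u(t),\end{cases}\tag{1}$$

where $A$ and $B$ are known, and $C(\theta)$ and $D(\theta)$ are linear in $\theta$. This includes both parameterisations of [2], namely $\theta=\operatorname{vec}(C)$ with $D=0$, and $\theta=\operatorname{vec}([C\ D])$. A *run* is any choice of $\mathbf x(0)\in\mathbb X_{ver}$ and of $u(t)\in\mathbb U_{ver}$ for $t\in\mathbb N$. The sets $\mathbb X_{ver}$ and $\mathbb U_{ver}$ are polytopes.

Let $\mathcal R$ be the set of all states visited by runs. It contains $\mathbb X_{ver}$, and it is robustly positively invariant, that is, $A\mathcal R+B\mathbb U_{ver}\subseteq\mathcal R$. No run can leave a set with these two properties. Hence $\mathcal R$ is the minimal robustly positively invariant set that includes $\mathbb X_{ver}$, denoted by $\mathcal R^\infty_{\mathbb X_{ver}}$ in [2].

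Each atomic proposition $p$ comes with a row vector $A_p$ and a scalar $b_p$, and holds at time $t$ if and only if

$$A_p\,\hat y(t,\theta)\le b_p.\tag{2}$$

Specifications belong to the fragment of linear-time temporal logic (LTL)

$$\psi::=\alpha\mid\bigcirc\psi\mid\psi_1\wedge\psi_2\mid\Box\psi,\tag{3}$$

where a letter $\alpha$ is a finite set of atomic propositions and stands for their conjunction. The formula $\bigcirc\psi$ holds at time $t$ if $\psi$ holds at $t+1$, and $\Box\psi$ holds at $t$ if $\psi$ holds at every $s\ge t$. A run satisfies $\psi$ if $\psi$ holds at time $0$.

### 3.2 Verification of Bounded- and Unbounded-Time Properties

For a window $z=(\mathbf x,u_0,\dots,u_k)$, the output $k$ steps after the state $\mathbf x$ is

$$y_k(\theta,z)=C(\theta)\Big(A^k\mathbf x+\sum_{j=0}^{k-1}A^{k-1-j}Bu_j\Big)+D(\theta)u_k.\tag{4}$$

This expression is linear in $z$ for fixed $\theta$, and linear in $\theta$ for fixed $z$.

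List the occurrences of atomic propositions in $\psi$ as $p_1,\dots,p_N$. Let $k_i$ be the number of $\bigcirc$ operators that have occurrence $i$ in their scope. Call the occurrence *boxed* if it is in the scope of some $\Box$.

**Definition 1.** *For a set of states $\mathcal S$, let $\Phi_\psi(\mathcal S)$ be the set of $\theta\in\Theta$ such that, for $i=1,\dots,N$,*

$$A_{p_i}\,y_{k_i}(\theta,z)\le b_{p_i}\qquad\text{for all }z\in\mathcal S_i\times\mathbb U_{ver}^{\,k_i+1},\tag{5}$$

*where $\mathcal S_i=\mathcal S$ if occurrence $i$ is boxed, and $\mathcal S_i=\mathbb X_{ver}$ otherwise.*

The following statement contains the main theorem of [2] (Theorem 8, which closes its Section 3.4) and the bounded-time result of [1] (Theorem 3 in [2]).

**Theorem 1.** *Consider the model set (1) with polytopes $\mathbb X_{ver}$ and $\mathbb U_{ver}$, the labelling (2), and a specification $\psi$ in the fragment (3). Then*

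$$\Theta_\psi=\Phi_\psi(\mathcal R).\tag{6}$$

*For every polytope $\hat{\mathcal R}\supseteq\mathcal R$, the set $\hat\Theta_\psi:=\Phi_\psi(\hat{\mathcal R})$ is a polyhedral subset of $\Theta_\psi$, and $\hat\Theta_\psi=\Theta_\psi$ if $\hat{\mathcal R}=\mathcal R$. If $\psi$ contains no $\Box$, then $\Theta_\psi$ is a polyhedron, whether or not such an $\hat{\mathcal R}$ exists.*

**Proof.**

**1.** Fix a run and a set of times $T\subseteq\mathbb N$. A conjunction holds throughout $T$ if and only if each conjunct does. The formulae $\bigcirc\phi$ and $\Box\phi$ hold throughout $T$ if and only if $\phi$ holds throughout $T+1$ and $T+\mathbb N$, respectively. Apply these rules from the root of $\psi$ to its leaves, starting with $T=\{0\}$ and using $\mathbb N+\mathbb N=\mathbb N$. The run thus satisfies $\psi$ if and only if each $p_i$ holds at time $t+k_i$, for all $t\in\mathbb N$ if occurrence $i$ is boxed, and for $t=0$ otherwise.

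**2.** The output at time $t+k$ is $y_k(\theta,z)$ with $z=(\mathbf x(t),u(t),\dots,u(t+k))$. The inputs from time $t$ onwards are free and do not affect $\mathbf x(t)$. Over all runs, $z$ therefore ranges over exactly $\mathbb X_{ver}\times\mathbb U_{ver}^{k+1}$ when $t=0$, and over exactly $\mathcal R\times\mathbb U_{ver}^{k+1}$ when $t$ ranges over $\mathbb N$. Together with step 1, this gives (6).

**3.** Replacing $\mathcal R$ by $\hat{\mathcal R}$ can only add inequalities to (5). Hence $\hat\Theta_\psi\subseteq\Theta_\psi$, with equality if $\hat{\mathcal R}=\mathcal R$. Each $\mathcal S_i\times\mathbb U_{ver}^{k_i+1}$ is now a polytope, and by linearity in $z$ it suffices to impose (5) at its finitely many vertices. Each vertex gives one linear inequality in $\theta$, so $\hat\Theta_\psi$ is a polyhedron. If $\psi$ contains no $\Box$, then every $\mathcal S_i$ is $\mathbb X_{ver}$, and the vertex argument applies to $\Theta_\psi$ itself. $\square$

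The polytope $\hat{\mathcal R}$ need not be invariant, and no stability or reachability assumption has been used. The rest of the paper is not needed for the proof.

**Remark 2.** The polyhedron is the one obtained in [2]. There the specification is first written as $\Box\psi_1\wedge\psi_2$, with $\psi_1$ and $\psi_2$ free of $\Box$. The parameters are then required to satisfy $\psi_1$ from $\hat{\mathcal R}$ and $\psi_2$ from $\mathbb X_{ver}$. By (6), applied to $\psi_1$ and $\psi_2$ with these initial sets, the two requirements are precisely the boxed and the unboxed conditions (5) defining $\Phi_{\Box\psi_1\wedge\psi_2}(\hat{\mathcal R})$.

**Remark 3.** For fixed $\theta$ and inputs, the states satisfying an inequality in (5) form a closed convex set. Thus $\Phi_\psi(\mathcal S)=\Phi_\psi(\overline{\operatorname{conv}}\,\mathcal S)$, and $\hat\Theta_\psi$ is already exact when $\hat{\mathcal R}=\overline{\operatorname{conv}}\,\mathcal R$. For example, let $\mathbf x(t+1)=\mathbf x(t)/2+u(t)$, with $\mathbb X_{ver}=\{0\}$ and $\mathbb U_{ver}=[-1,1]$. Then $\mathcal R=(-2,2)$ is not a polytope, but $\hat{\mathcal R}=[-2,2]$ gives the exact feasible set.

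### 3.3 Case Study: Safety of a Laguerre Model

We revisit the example of [2], in which $\hat y=\theta^T\mathbf x$ and

$$A=\begin{bmatrix}0.4&0\\0.84&0.4\end{bmatrix},\qquad B=\sqrt{0.84}\begin{bmatrix}1\\-0.4\end{bmatrix}.$$

Here $\Theta=[-10,10]^2$, $\mathbb X_{ver}=\{0\}$ and $\mathbb U_{ver}=[-0.2,0.2]$. The letter $\iota$ consists of the propositions $\hat y\le0.5$ and $-\hat y\le0.5$.

For the bounded-time property $\psi=\bigwedge_{k=1}^5\bigcirc^k\iota$, maximising over the inputs in (5) gives

$$\Theta_\psi=\Big\{\theta:\ 0.2\sum_{j=0}^{4}|\theta^TA^jB|\le0.5\Big\}.$$

This is a decagon inside $\Theta$, with area approximately $6.61$. Its probability under the uniform prior is about $0.0165$, the value reported in [2].

For the unbounded-time property $\Box\iota$, equation (6) gives the same expression with the sum taken over all $j\in\mathbb N$. The vectors

$$A^jB=\sqrt{0.84}\,(0.4)^j\begin{bmatrix}1\\2.1j-0.4\end{bmatrix}$$

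are pairwise non-parallel. The infinite sum is therefore a norm in $\theta$ that is non-differentiable along infinitely many lines. Its ball $\Theta_{\Box\iota}$ is not a polygon, so an approximation is needed.

Take $\hat{\mathcal R}=[-0.31,0.31]\times[-0.56,0.56]$. The entries of $Bu$ are at most $0.184$ and $0.074$ in modulus, and

$$0.4\cdot0.31+0.184\le0.31,\qquad0.84\cdot0.31+0.4\cdot0.56+0.074\le0.56.$$

This box is thus robustly positively invariant. As it contains the origin, it contains $\mathcal R$. Theorem 1 yields

$$\hat\Theta_{\Box\iota}=\{\theta:\ 0.31|\theta_1|+0.56|\theta_2|\le0.5\},$$

which certifies the parameter $[1\ 0]^T$ used in the experiments of [2].

### 3.4 Discussion on the Proof and its Scope

Compared with the proof in the preprint [2], three constructions have been removed.

- **The matrix recursion.** In [2], three matrices are attached to each bounded-time formula, and their update rules are verified through Kronecker-product identities. Here an occurrence carries only the integer $k_i$ and whether it is boxed, and (4) accounts for the dynamics.
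- **The state augmentation.** Feedthrough is the last term of (4) and needs no separate case.
- **The separate unbounded-time stage.** Bounded and unbounded time differ only in the range of the first entry of $z$. The vertex argument is used once, instead of in turn for the inputs, the initial states and the enclosing polytope.

Step 1 also proves the flattening of nested operators, which [2] states without proof.

Listing the vertices in (5) gives a number of inequalities that can be exponential in $k_i$, as in [2]. To test a given parameter this list is unnecessary. With the support function $h_{\mathcal S}(c)=\sup_{s\in\mathcal S}cs$, used as in [4], and with $c_i=A_{p_i}C(\theta)$, condition (5) reads

$$h_{\mathcal S_i}(c_iA^{k_i})+\sum_{j=0}^{k_i-1}h_{\mathbb U_{ver}}(c_iA^jB)+h_{\mathbb U_{ver}}\big(A_{p_i}D(\theta)\big)\le b_{p_i}.$$

The scope of the argument is that of the original theorem. Step 1 relies on every operator in (3) imposing a conjunction of requirements, which excludes disjunction and until. Step 3 relies on linearity in $\theta$, which excludes unknown entries of $A$.
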